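# Hardness of Inference in Hybrid Polytrees: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lerner and Parr showed that inference in *conditional linear Gaussian (CLG)* polytrees is NP-hard even when all discrete variables are binary and no continuous variable has more than one discrete ancestor. They showed the same for approximation with any fixed absolute error below 0.5. We prove this theorem by one direct reduction from Partition. The network uses a single variance, and a sign symmetry gives its posterior in closed form. A parity argument then settles the positive and negative instances together.

## 1 Introduction

In a discrete Bayesian network whose graph is a polytree, posterior marginals can be computed in linear time. This guarantee is lost once Gaussian variables are added. Lerner and Parr [6, Theorem 2] proved that it is lost even if each continuous variable has at most one binary discrete ancestor, so that its prior is a mixture of at most two Gaussians. The hardness of CLG inference is also treated in Lerner's thesis [5] and in the textbook [4, ch. 14]. We have not checked the presentations there, and our comparison is with [6], whose proof is the simplest earlier one known to us.

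That proof has two stages. The first encodes Subset Sum in a chain which violates the ancestor restriction, and bounds a likelihood ratio separately for positive and negative instances. The second builds another network, which obeys the restriction and, given suitable evidence, approximately simulates the chain. The simulation needs three variance scales, an induction to control the drift of the means, and a revision of the first-stage inequalities to absorb that drift. The induction and the revision are left to the reader. A full account must also control how the new evidence reweights the discrete assignments.

Our proof has no simulation step and no approximation errors to track. We give each input number its own independent Gaussian variable, and observe a noisy copy of it whose mean is shifted up or down by a binary switch. The observed value lies midway between the two possible means. It therefore says nothing about the switch, yet given the switch it moves the mean of the hidden variable by exactly the amount we need. One more observation, of the sum of the hidden variables, completes the reduction.

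We keep three ideas from [6]: storing a number problem in the means of narrow Gaussians, attaching the discrete variables to observed leaves, and querying a variable that offers a fallback explanation of the evidence. Partition has also been used before for hardness results on polytrees, for example by de Campos [1] for the MAP problem in discrete networks. Our contribution is the independent, symmetric gadgets and the use of parity for the fallback.

## 2 Preliminaries

A *CLG network* is a Bayesian network in which discrete nodes have only discrete parents. Given its parents, each continuous node equals an affine function of its continuous parents plus independent Gaussian noise. The affine function and the noise variance may depend on the discrete parents. The network is a *polytree* if its underlying undirected graph has no cycle. As in [6], a *hypothesis* is an assignment to all the discrete variables.

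The *inference* problem takes a network, evidence $E$, and a value $d$ of a discrete variable $D$, and asks for $P(D=d\mid E)$. Its decision version asks whether this probability lies in a given interval. All input numbers are rationals written in binary.

We write $p$ for densities and $Normal(\mu,\sigma^2)$ for the Gaussian with mean $\mu$ and variance $\sigma^2$. If $X$ and $N$ are independent $Normal(0,\sigma^2)$ variables, then

$$P(X\mid X+N=c)=Normal(c/2,\ \sigma^2/2). \tag{1}$$

Indeed, $X=\frac{X+N}{2}+\frac{X-N}{2}$, and the two summands are jointly Gaussian and uncorrelated, hence independent.

The only complexity result we use is the NP-completeness of *Partition* [3; 2, problem SP12]: given positive integers $s_1,\dots,s_n$ in binary, decide whether $\sum_i a_is_i=0$ for some signs $a_i\in\{-1,1\}$.

## 3 NP-hardness of CLG polytrees

**Theorem 1 (Lerner and Parr)** *Consider CLG polytrees in which all discrete variables are binary and no continuous variable has more than one discrete ancestor. Inference in this class is NP-hard. Moreover, for every fixed $0\le\epsilon<0.5$, a polynomial time algorithm with absolute error at most $\epsilon$ on this class would imply P=NP.*

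```
A_1 --> Z_1 <-- X_1 ---.
A_2 --> Z_2 <-- X_2 ---+--> Y <-- B
 :       :       :     |
A_n --> Z_n <-- X_n ---'
```

Figure 1: The network of the reduction. The leaves $Z_1,\dots,Z_n,Y$ are observed.

**Proof:** Fix a positive integer $k$ with $2^{-k}\le 0.5-\epsilon$. Given a Partition instance $s_1,\dots,s_n$, let

$$S=\sum_i s_i,\qquad \sigma^2=\frac{1}{(n+2)(n+k)}.$$

The discrete variables are independent uniform roots $A_1,\dots,A_n\in\{-1,1\}$ and $B\in\{0,1\}$. The continuous variables are given by

$$
\begin{aligned}
P(X_i)&=Normal(0,\ \sigma^2),\\
P(Z_i\mid X_i,A_i)&=Normal(X_i-4s_iA_i,\ \sigma^2),\\
P(Y\mid X_1,\dots,X_n,B)&=Normal\Big(\sum_i X_i-(2S+1)B,\ \sigma^2\Big).
\end{aligned}
$$

This network is a polytree (Fig. 1) and can be written down in polynomial time. The $X_i$ have no discrete ancestors, while $Y$ and the $Z_i$ have one each. The evidence $E$ is $Z_1=\dots=Z_n=Y=0$.

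We first compute the posterior. Condition on a hypothesis $h=(a_1,\dots,a_n,b)$, and define the integer

$$r(h)=2\sum_i a_is_i-(2S+1)b.$$

The pairs $(X_i,Z_i)$ are independent, and $Z_i$ is $Normal(-4s_ia_i,2\sigma^2)$. Its density at $0$ is the same for both signs $a_i$, so $p(\mathbf Z=\mathbf 0\mid h)$ does not depend on $h$.

Observing $Z_i=0$ says that $X_i$ and the noise of $Z_i$ add up to $4s_ia_i$. By (1), given $\mathbf Z=\mathbf 0$ the $X_i$ are independent $Normal(2s_ia_i,\sigma^2/2)$ variables. Hence

$$P(Y\mid \mathbf Z=\mathbf 0,h)=Normal\big(r(h),\ (n+2)\sigma^2/2\big).$$

The prior on hypotheses is uniform, so Bayes' rule gives

$$P(h\mid E)\ \propto\ p(Y=0\mid\mathbf Z=\mathbf 0,h)\ \propto\ e^{-(n+k)\,r(h)^2}. \tag{2}$$

Now let $m=\min_h r(h)^2$, and note that $r(h)^2\equiv b\pmod 2$. The all-ones hypothesis has $r=-1$, so $m\in\{0,1\}$. Also, $r(h)=0$ holds iff $b=0$ and $\sum_i a_is_i=0$. Thus $m=0$ if a partition exists, and $m=1$ otherwise.

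By parity, each of the $2^n$ hypotheses with $b\ne m$ has $r(h)^2\ge m+1$. By (2), its posterior probability is at most $e^{-(n+k)}$ times that of a minimizer. Therefore

$$P(B\ne m\mid E)\ \le\ 2^ne^{-(n+k)}\ <\ 2^{-k}\ \le\ 0.5-\epsilon.$$

So $P(B=0\mid E)$ is above $0.5+\epsilon$ if a partition exists, and below $0.5-\epsilon$ if none does. Comparing this probability, or any estimate within $\epsilon$ of it, with $0.5$ decides Partition. ∎

The proof shows slightly more than the statement. Hardness persists when all noise variances are equal, all linear coefficients are 1, and the discrete variables affect only the intercepts.

Theorem 1 of [6], which has no ancestor restriction, follows at once. The chain used there to model a Switching Kalman Filter is also covered by the same argument. Delete the $Z_i$, put $X_0=0$, let $X_i$ be $Normal(X_{i-1}+2s_iA_i,\sigma^2/2)$, and let $Y$ be $Normal(X_n-(2S+1)B,\sigma^2)$. Given $h$, the variable $Y$ is $Normal(r(h),(n+2)\sigma^2/2)$, so the evidence $Y=0$ again yields (2).

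We also recover Corollary 3 of [6].

**Corollary 2** *For the networks of Theorem 1, it is NP-hard to find a hypothesis of maximum posterior probability.*

**Proof:** By (2), such a hypothesis has $r(h)^2=m$. By parity it has $b=m$, which answers the Partition instance. ∎

One technical point remains. The theorem does not limit the number of parents, but the networks in [6] have at most three per node, whereas our $Y$ has $n+1$. This is easily avoided by accumulating the sum along a path. Put $W_0=0$, add nodes $W_i$ with distribution $Normal(W_{i-1}+X_i,\sigma^2)$ for $1\le i\le n$, and let $Y$ be $Normal(W_n-(2S+1)B,\sigma^2)$. The graph is still a polytree, the $W_i$ have no discrete ancestors, and no node has more than two parents. The $n$ new noise terms raise the conditional variance of $Y$ to $(3n+2)\sigma^2/2$ and leave its mean unchanged. Choosing $\sigma^2=1/((3n+2)(n+k))$ restores (2), and the rest of the proof applies as written.

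## 4 Discussion and conclusions

The hardness theorem for CLG polytrees follows from one exact formula: in the network of Fig. 1, the posterior weight of a hypothesis decays exponentially in the square of an integer whose parity is the query variable. This formula gives the hardness of exact inference, of approximate inference, and of finding the most likely hypothesis.

Like the proofs of Theorems 1 and 2 in [6], our reduction uses numbers of polynomial bit length but possibly exponential magnitude. Lerner and Parr separately sketch a variant for parameters of polynomially bounded magnitude. That variant is not part of the theorem, and we make no claim about it.
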